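\documentclass[conference,onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\by}{\mathbf{y}}

\begin{document}
\title{Limits of Scalable Security in Gaussian Interference Channels With Locally Shared Channel Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether secure rates can grow with the number $K$ of users when each transmitter knows the outgoing gains of only a few transmitters. The channel is real, Gaussian and single-antenna, and the receivers know all gains. Our main result concerns independent fast fading with bounded, sufficiently decaying densities. If each transmitter knows only its own outgoing gains, exactly and in advance, then the sum degrees of freedom are at most an absolute constant. This holds for every $K$, for arbitrary codes, without any secrecy constraint, and also for X networks. If gains are shared within clusters of $c\ge2$ transmitters, the sum secure degrees of freedom against non-colluding receivers lie between $(c-1)/2$ and $1000c$. We also consider static independent gains with everywhere positive densities, vanishing outage, and secrecy against all unintended receivers together. For clusters of size $c<K$, the sum secure degrees of freedom then lie between $1/K$ and $2c/(K-c)$.
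\end{abstract}

\section{Introduction}
A wireless signal reaches every receiver in range, so the users of a shared channel are also each other's eavesdroppers. Wiretap codes \cite{wyner,ck} protect messages without computational assumptions, and they can be combined with interference alignment \cite{cj,motahari} to obtain secure rates that grow with the number of users \cite{koyluoglu}. Xie and Ulukus \cite{xu} showed that the generic $K$-user channel with non-colluding receivers has $K(K-1)/(2K-1)$ sum secure degrees of freedom. These schemes require each transmitter to know essentially all $K^2$ gains.

Babaheidarian, Salimi and Papadimitratos \cite{bsp} proposed a lighter form of cooperation, in which users are paired and each jams for its partner. Their model makes all gains available, but the precoders of a pair involve only the gains leaving its two transmitters. They report $K/(K+1)$ sum secure degrees of freedom, and $1$ when the partner's jamming reaches the intended receiver below the noise. Their analysis treats one unintended receiver at a time, while their Definition~1 asks for secrecy from all of them together. Can any scheme built from such small groups make the secure throughput grow with $K$?

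The question is unresolved in the literature even without secrecy. With finite-precision knowledge of all gains, the sum degrees of freedom collapse to $1$ \cite{dj}. That argument does not apply to a transmitter that knows its outgoing gains, since it knows exactly what it contributes at every receiver. Such knowledge does help: Lee, Tandon and Heath \cite{lth} achieved $6/5$ for three users and $2K/(K+1)$ for the $K\times2$ X channel. Further schemes appear in \cite{ying}, which notes that the maximum is unknown, and the feasibility of multi-antenna alignment with incomplete sharing is studied in \cite{kg}. We know of no published converse for local knowledge that improves on the order of the general bound $K/2$.

In this work we prove, for fast fading, an upper bound that does not depend on $K$. It follows that the secure degrees of freedom are proportional to the size of the groups that share their gains. For static gains, as in \cite{bsp}, we show that under joint secrecy and with groups of bounded size, they decay as $1/K$.

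Section~\ref{model} describes the models and Section~\ref{main} states the results. Section~\ref{ach} gives the achievable schemes, Sections~\ref{conv} and~\ref{coll} prove the converses, and Section~\ref{end} concludes.

\section{Problem Statement}\label{model}
There are $K\ge2$ transmitters and $K$ receivers. Logarithms are to base $2$. Receiver $j$ observes
\begin{equation}
y_j(t)=\sum_{i=1}^K h_{ij}(t)X_i(t)+z_j(t),\qquad 1\le t\le n,
\end{equation}
where the noises are independent standard Gaussians. Let $\bh_i=(h_{ij}(t))_{j,t}$ be the outgoing gains of Transmitter $i$. Every receiver knows $\bH=(\bh_1,\dots,\bh_K)$.

Transmitter $i$ knows $\bh_k$, exactly and before transmission, for each $k$ in a set $\mathcal N_i\ni i$. It maps these gains, an independent uniform message $W_i$ of rate $R_i$, and private randomness to a codeword $\bX_i$ with $\E\|\bX_i\|^2\le nP$. Receiver $i$ must decode $W_i$. In an \emph{X network}, Transmitter $i$ instead has an independent message $W_{ij}$ of rate $R_{ij}$ for every Receiver $j$.

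The \emph{knowledge graph} joins $i\ne k$ when $k\in\mathcal N_i$ or $i\in\mathcal N_k$. Its chromatic number is denoted by $\chi$. Knowledge is \emph{local} if $\mathcal N_i=\{i\}$ for all $i$. It is shared within \emph{clusters of size $c$} if $c$ divides $K$ and the sets $\mathcal N_i$ form a partition into groups of $c$ transmitters. The pairing of \cite{bsp} corresponds to $c=2$.

\begin{defi}[Fading model]
All gains $h_{ij}(t)$ are independent. Those of each link are identically distributed, with density at most $A/(1+h^4)$ for a constant $A$. Rates are achievable if, for every $\epsilon>0$ and all large $n$, some code has average error probability at most $\epsilon$. They are securely achievable if, in addition,
\begin{equation}\label{sec}
I(\{W_k\}_{k\ne j};\by_j\mid\bH)\le n\epsilon\qquad\text{for all }j.
\end{equation}
We write $d_\Sigma$ and $d_s$ for the upper limits, as $P\to\infty$, of the largest achievable and securely achievable sum rates divided by $\frac12\log P$.
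\end{defi}

\begin{defi}[Static model with colluding receivers]\label{static}
The $K^2$ gains are independent, have everywhere positive densities, and are constant in time. The power constraint holds for each $\bH$. A tuple $(d_1,\dots,d_K)$ is achievable if, for every $\epsilon>0$, all large $P$ and all large $n$, some code with $R_j=\frac{d_j}2\log P$ has the following property. For each $\bH$ outside an outage set of probability $\epsilon$, the error probability is at most $\epsilon$ and
\begin{equation}\label{colsec}
I(W_j;\{\by_k\}_{k\ne j})\le n\epsilon\qquad\text{for all }j.
\end{equation}
We write $d_{\rm col}$ for the supremum of $\sum_jd_j$.
\end{defi}

Gaussian gains satisfy the density assumptions of both models. Condition \eqref{colsec} is the secrecy requirement of \cite[Definition~1]{bsp}.

\section{Main Results}\label{main}
\begin{theorem}[Converse for fading]\label{t1}
In the fading model, the interference channel and the X network satisfy
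\[
d_\Sigma\le1000\,\chi .
\]
In particular, local knowledge gives $d_\Sigma\le1000$ for every $K$.
\end{theorem}

\begin{theorem}[Achievable secure rates]\label{t2}
In the fading model with clusters of size $c\ge2$,
\[
d_s\ge\frac{K(c-1)}{K+c-1}.
\]
\end{theorem}

Theorem~\ref{t2} adapts the scheme of \cite{xu}. It gives $K/(K+1)$ for pairs and $K(K-1)/(2K-1)$ for $c=K$.

\begin{corollary}\label{c1}
In the fading model with clusters of size $c\ge2$,
\[
(c-1)/2\le d_s\le d_\Sigma\le1000\,c .
\]
For any knowledge sets with $|\mathcal N_i|\le c$, overlapping or not, $d_\Sigma\le1000(2c-1)$.
\end{corollary}

Thus linear growth in $K$ requires some transmitter to know the gains of a constant fraction of the transmitters, and clusters of that size suffice.

\begin{theorem}[Colluding receivers]\label{t3}
In the static model with clusters of size $c<K$,
\[
\frac1K\le d_{\rm col}\le\frac{2c}{K-c}.
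\]
\end{theorem}

In this model, encoders that use only the gains of their pair achieve at most $4/(K-2)$ sum secure degrees of freedom. So the distinction between \eqref{sec} and \eqref{colsec} cannot be ignored.

\section{Achievability Schemes}\label{ach}
The first three subsections prove Theorem~\ref{t2}, using the monomial precoders of \cite{cj}. The last proves the lower bound of Theorem~\ref{t3}.

\subsection{Encoding}
For each user $l$, let $\mathcal V_l$ consist of $h_{ll}$ and all $h_{ij}$ with $i$ in the cluster of $l$ and $j\ne i$. It has $p=c(K-1)+1$ elements. Let $\mathcal M_l(T)$ be the set of monomials in $\mathcal V_l$ with exponents in $\{0,\dots,T-1\}$, each multiplied by a further variable $\omega_l$.

Use blocks of $(K+c-1)(T+1)^p$ slots, and put
\[
\omega_l(t)=\omega'_l(t)\prod_{h\in\mathcal V_l}(1+|h(t)|)^{-T},
\]
where the $\omega'_l(t)$ are independent and uniform on $[0,1]$. Evaluating an element of $\mathcal M_l(T)$ in every slot gives a bounded precoding vector that the cluster of $l$ can compute.

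Transmitter $i$ sends jamming symbols along $\mathcal M_i(T)$. It sends a vector $V_i$ of information symbols along the sets $\mathcal M_l(T)$ of the other $c-1$ members $l$ of its cluster. All symbols are independent Gaussians of variance $P/(cT^p)$.

\subsection{Decoding}
At Receiver $j$, all jamming and all unintended symbols arrive along $\bigcup_l\mathcal M_l(T+1)$. The intended symbols arrive along the sets $h_{jj}\mathcal M_l(T)$ with $l\ne j$ in the cluster of $j$, and $h_{jj}\notin\mathcal V_l$. These monomials are distinct and no more numerous than the slots, so their vectors are almost surely linearly independent. By Fubini's theorem we can fix the $\omega'_l(t)$ so that this remains true. Dominated convergence gives
\[
I(V_j;\by_j\mid\bH)=(c-1)T^p\cdot\tfrac12\log P+o(\log P).
\]

\subsection{Analysis of Security}
At Receiver $j$, the jamming alone has rank $KT^p$. Together with all unintended signals it has rank at most $K(T+1)^p$. Hence, for $i\ne j$,
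\[
I(V_i;\by_j\mid\{V_k\}_{k\ne i},\bH)\le K\big((T+1)^p-T^p\big)\cdot\tfrac12\log P+o(\log P).
\]
By \cite[Theorem~2]{xu}, a memoryless interference channel with independent inputs $V_i$ and outputs $Y_j$ securely achieves the rates $I(V_i;Y_i)-\max_{j\ne i}I(V_i;Y_j\mid\{V_k\}_{k\ne i})$. Apply this to blocks, with $Y_j=(\by_j,\bH)$, and let $T\to\infty$. Each user obtains $(c-1)/(K+c-1)$ secure degrees of freedom, which proves Theorem~\ref{t2}.

\subsection{A Scheme for Colluding Receivers}
Only User 1 sends a message, and all jamming is aligned at its receiver, as in blind cooperative jamming \cite{mxu}. Fix small $\alpha,\epsilon>0$ and let $Q=P^{(1/K+\epsilon)/2}$. Let the $J_i$ be uniform on the integers in $[0,\sqrt P/Q]$, and let $V$ be uniform on $[0,Q/2]$. Transmitter $i$ sends
\[
\alpha(QJ_i+V1_{\{i=1\}})/h_{i1}.
\]
If $|h_{i1}|<2\alpha$, it stays silent and we count an outage. Reducing modulo $\alpha Q$ shows that $I(V;y_1)\ge\log Q-O(1)$.

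The other receivers see a noisy linear image, of rank $K-1$, of $(QJ_1+V,QJ_2,\dots,QJ_K)$. Its kernel is a random line whose direction has a density. A uniformly random line passes within $(\log P)/Q$ of a given $u\ne0$ with probability $O\big((\log P/(Q\|u\|))^{K-1}\big)$. Summing over nonzero integer vectors with entries at most $\sqrt P/Q$ in modulus gives $O(P^{-K\epsilon/2}\log^{K-1}P)$, which tends to zero. By absolute continuity, the probability also tends to zero for our line.

Outside a small outage set, the other receivers could therefore decode all the $J_i$ if they knew $V$. This gives
\[
I(V;y_2,\dots,y_K)\le\tfrac{K-1}2\log P-K\log(\sqrt P/Q)+o(\log P)=\tfrac{K\epsilon}2\log P+o(\log P).
\]
A random wiretap code with a slightly larger binning rate has vanishing expected leakage rate for each such $\bH$. Averaging over $\bH$ yields one code that works outside a slightly larger outage set. Since $\alpha$ and $\epsilon$ are arbitrary, $d_{\rm col}\ge1/K$.

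\section{Converse for the Fading Model}\label{conv}
We first treat an X network with local knowledge. The idea is easiest to see for linear codes. A receiver has a vector orthogonal to all its interference. Averaged over the gains, this vector has some entropy $\gamma$. The transmitters are independent, so the amounts of information it carries about them sum to at most $\gamma$. We regard these amounts as costs. Vectors from several receivers, with total entropy a few times $\frac n2\log P$, determine the signal of a transmitter. Its rate is then at most a constant times its total cost, and summing over transmitters gives a bound free of $K$.

For general codes, large Fourier coefficients replace orthogonality. The entropy may also be spread unevenly over slots and power levels, which we handle by a fixed-point argument. The discretization is in the style of \cite{dj}. We also borrow block sources \cite{cg}, a trimming argument in the spirit of \cite{nikishin}, the Gram-matrix bound on independent sets \cite{lovasz}, and the decomposition of a polymatroid by density \cite{fujishige}.

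\subsection{Discretization}
Take $P$ large and put
\[
L=\lceil(\tfrac12\log P)^{1/3}\rceil,\qquad b=L^2,\qquad B=2^b,\qquad \nu=nL^2\log L .
\]
Then $B^L\ge\sqrt P$ and $\nu=o(n\log P)$. Write $W_{\cdot j}=(W_{ij})_i$ and $W_{i\cdot}=(W_{ij})_j$. By Fano's inequality we may fix a code with $H(W_{\cdot j}\mid\by_j,\bH)\le n$ for all $j$.

Implied constants depend only on $K$ and $A$. We write $x\lesssim y$ for $x\le y+O(\nu)$. A family is \emph{small} if it has $2^{O(\nu)}$ members. A statement holds \emph{almost always} if, for every constant $C$, its $O(\nu)$ terms can be chosen so that it fails with probability at most $2^{-C\nu}$.

We will use the following \emph{counting principle}. Suppose that a set of at most $N$ values of $U$ is specified for each value of $V$. The probability that $U$ lies in this set while $p(U\mid V)<2^{-x}/N$ is at most $2^{-x}$. So, for a small family of such specifications, almost always membership implies $-\log p(U\mid V)\lesssim\log N$.

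A \emph{cell} is a pair $u=(t,\ell)$ with $1\le t\le n$ and $1\le\ell\le L$. It stands for the $\ell$-th least significant base-$B$ digit in slot $t$. For a set $I$ of cells, $|I|$ is $b$ times their number, and $\gamma(I)=\sum_{u\in I}\gamma(u)$ for any function $\gamma$. A \emph{box} is a set $\{(t,\ell):\ell\le f_t\}$ with heights $0\le f_t\le L$. There are $(L+1)^n$ boxes.

Let $\A$ be the group of vectors over $\mathbb Z_B$ indexed by cells. Define
\[
x_i(t)=\lfloor X_i(t)\rfloor\bmod B^L,\qquad
v_{ij}(t,\ell)=\lfloor h_{ij}(t)x_i(t)/B^{\ell-1}\rfloor\bmod B,\qquad
\bar y_j=\sum_iv_{ij}\in\A .
\]
The \emph{state} of Transmitter $i$ is $a_i=(\bh_i,W_{i\cdot},x_i)$. Because knowledge is local, the states are independent. For a box $\Omega$, let $U_i^\Omega$ consist of $\bh_i$ and the digits of $x_i$ outside $\Omega$. Finally, for $0\le f\le L$, put
\[
\kappa_{ij}(t,f)=\lfloor h_{ij}(t)x_i(t)/B^f\rfloor-\big\lfloor h_{ij}(t)\lfloor x_i(t)/B^f\rfloor\big\rfloor .
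\]

\begin{lemma}\label{l1}
There are sets $E_i^0$ of states, on each of which all $\kappa_{ij}(t,f)$ and the parities of all digits of $x_i$ are constant, such that the event
\[
\mathcal G=\big\{a_i\in E_i^0\text{ for all }i,\ \ p(W_{\cdot j}\mid\bar y_j,\bH)\ge2^{-O(\nu)}\text{ for all }j\big\}
\]
has probability at least $2^{-O(\nu)}$.
\end{lemma}
\begin{IEEEproof}
Since $|\kappa_{ij}(t,f)|\le|h_{ij}(t)|+1$, the $\kappa$'s and the parities have entropy $O(nL)$. So do the carries $\lfloor\sum_iv_{ij}(u)/B\rfloor$, with the sums taken in $\mathbb Z$. The integers $\lfloor X_i(t)/B^L\rfloor$ have entropy $O(n)$ by the power constraint.

These data, together with $\bar y_j$ and $\bH$, determine $y_j(t)-z_j(t)$ to within $\sum_i(|h_{ij}(t)|+1)$. The remainder has bounded power, so it conveys $O(n)$ bits through the noise. Hence $H(W_{\cdot j}\mid\bar y_j,\bH)=O(nL)$.

By Markov's inequality, with probability at least $1/2$ all the posteriors are at least $2^{-O(\nu)}$ and the $\kappa$'s and parities lie in a fixed small set. Choose the most likely value on this event.
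\end{IEEEproof}

For $\ell>f$ we have
\begin{equation}\label{digit}
v_{ij}(t,\ell)=\left\lfloor\frac{h_{ij}(t)\lfloor x_i(t)/B^f\rfloor+\kappa_{ij}(t,f)}{B^{\ell-1-f}}\right\rfloor\bmod B .
\end{equation}
So on $E_i^0$, the entries of $v_{ij}$ outside any box $\Omega$ are a function of $U_i^\Omega$.

\subsection{Fourier Tests}
A \emph{ranking} is a function $w$ from cells to $[0,K]$ that is nondecreasing in $\ell$. Its sublevel sets $\{w\le s\}$ are boxes. It is \emph{discrete} if its values lie in $\mathcal S=\{0,1/L,2/L,\dots,K\}$. A discrete ranking orders the cells by increasing $w$, with ties broken by a fixed rule.

A \emph{profile} is a function $\gamma$ from cells to $\{0,\dots,b\}$. Let $\mathcal Q(w,\gamma)$ be the set of distributions $q$ on $\A$ whose marginals in this order satisfy
\[
q(r_{\le u})\le2^{-\gamma(u)}q(r_{<u})\qquad\text{for all }r,u.
\]
This is a nonempty compact convex set. For $r,v\in\A$, let $\psi_r^\Omega(v)=\exp\big(2\pi\sqrt{-1}\sum_{u\in\Omega}r_uv_u/B\big)$.

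A \emph{type} is a tuple $(i,j,w,s,\gamma,\lambda)$, where $w$ is discrete, $s\in\mathcal S$, $\gamma$ is a profile, and the \emph{cost} $\lambda$ is an integer in $[0,2nL^3]$. Its box is $\Omega=\{w\le s\}$. The number $\Lambda$ of types is $2^{O(\nu)}$.

A \emph{test} of this type consists of a distribution $q\in\mathcal Q(w,\gamma)$ and a complex function $\beta$ with $|\beta|\le1$. The state $a_i$ \emph{passes} the test if
\begin{equation}\label{pass}
p(W_{ij}\mid U_i^\Omega)\ge2^{-\lambda}
\quad\text{and}\quad
\big|\E_{r\sim q}\,\beta(r,U_i^\Omega,W_{ij})\,\psi_r^\Omega(v_{ij})\big|\ge2^{-\lambda}.
\end{equation}
Note that $q$ does not depend on the gains.

Given $\delta>0$, we make a list of tests of each type. We keep adding a test as long as there is one for which the states that pass it, and pass no test of this type already listed, have probability at least $\delta$. Each list has at most $1/\delta$ entries. At the end, if all states in a set of probability at least $\delta$ pass some test, then one of them passes a listed test of the same type.

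\subsection{Analysis at a Receiver}
\begin{lemma}\label{l2}
There is $\delta\ge2^{-O(\nu)}$ such that the following holds on at least half of $\mathcal G$. For each $j$ and each discrete ranking $w$, there is a function $\bar\gamma_{jw}$ from cells to $[0,b]$. For each $i$ and $s\in\mathcal S$, there is a distribution on the listed tests with parameters $(i,j,w,s)$ that $a_i$ passes. Its mean profile is within $O(\nu)$ of $\bar\gamma_{jw}$ in $\ell_1$ norm, and the mean costs $\bar\lambda_{is}$ satisfy
\begin{equation}\label{budget}
\sum_i\bar\lambda_{is}\lesssim\bar\gamma_{jw}(\{w\le s\})\qquad(s\in\mathcal S).
\end{equation}
These objects may depend on $(a_1,\dots,a_K)$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: Reduction to a product set.}
For given $j,w$, write $\Omega_s=\{w\le s\}$. A \emph{plan} is a vector $z=(\gamma,(\lambda_{is})_{i,s})$ consisting of a profile and costs such that
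\[
\sum_i\lambda_{is}\le\gamma(\Omega_s)+C_0\nu\qquad(s\in\mathcal S).
\]
The constant $C_0$ is chosen last. Let $Z_{is}(a_i)$ be the set of plans for which $a_i$ passes a listed test of type $(i,j,w,s,\gamma,\lambda_{is})$. It suffices to find points $z_{is}\in\operatorname{conv}Z_{is}(a_i)$ and a vector $z$ with $\sum_{i,s}\|z_{is}-z\|_1\le\nu$. We can then take $\bar\gamma_{jw}$ from any one of the $z_{is}$.

Suppose that there are no such points and that all $Z_{is}(a_i)$ are nonempty. Linear programming duality gives vectors $\phi_{is}$ with
\[
\|\phi_{is}\|_\infty\le1,\qquad\sum_{i,s}\phi_{is}=0,\qquad
\sum_{i,s}\min_{z\in Z_{is}(a_i)}\langle\phi_{is},z\rangle>\nu .
\]
Round their entries to multiples of $L^{-4}$, and round the resulting minima down to integers. Plans have $\ell_1$ norm $O(nL^4)$ and there are $O(L)$ pairs $(i,s)$, so the total rounding error is $O(nL)=o(\nu)$. We obtain half-spaces $\mathcal H_{is}\supseteq Z_{is}(a_i)$ that have no plan in common. The dimension is $O(nL)$, so these systems of half-spaces form a small family. If some $Z_{is}(a_i)$ is empty, we take that $\mathcal H_{is}$ to be empty and the others to be the whole space.

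Record also the integers
\[
e_{is}=\min\big\{\lfloor-\log p(W_{ij}\mid U_i^{\Omega_s})\rfloor,\,2nL^3\big\}.
\]
Given $j,w,(\mathcal H_{is}),(e_{is})$, let $E_i$ be the set of states in $E_i^0$ that have these values $e_{is}$ and satisfy $Z_{is}(a_i)\subseteq\mathcal H_{is}$ for all $s$. If the conclusion fails on more than half of $\mathcal G$, then one choice of these data has
\[
\Pr\big[\mathcal G\cap(E_1\times\dots\times E_K)\big]\ge\eta,
\]
where $\eta=2^{-O(\nu)}$ does not depend on $\delta$ or $C_0$. Set $\delta=\eta/(2K\Lambda)$. We will reach a contradiction by finding a plan that lies in every $\mathcal H_{is}$.

\emph{Step 2: Removing rare states.}
Fix $i$. For a weight $0\le\theta(a_i)\le1_{E_i}$, define
\[
g_{is}(r)=\E\big[\theta\,\psi_r^{\Omega_s}(v_{ij})\mid U_i^{\Omega_s},W_{ij}\big],
\qquad \mu_{is}(r)=\E|g_{is}(r)|^2 .
\]
Call a type $\tau=(i,j,w,s,\gamma,\lambda)$ \emph{absent} if $\lambda>e_{is}$ and no test of this type is passed by a subset of $E_i$ of probability at least $\delta$. We claim that some weight $\theta=\theta_i$ satisfies $\E(1_{E_i}-\theta_i)\le\Lambda\delta$ and
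\begin{equation}\label{trim}
\E_{r\sim q}\,\mu_{is}(r)\le2\Lambda\,2^{-\lambda}
\qquad\text{for all absent types and all }q\in\mathcal Q(w,\gamma).
\end{equation}

First fix one $q_\tau$ for each absent type, and put
\[
\Psi(\theta)=\sum_\tau2^{\lambda}\,\E_{r\sim q_\tau}\mu_{is}(r),\qquad
f(a_i)=\sum_\tau2^\lambda\operatorname{Re}\E_{r\sim q_\tau}\overline{g_{is}(r)}\,\psi_r^{\Omega_s}(v_{ij}).
\]
Then $\Psi(\theta)=\E[\theta f]$ is a convex quadratic form with gradient $2f$. By weak compactness in $L^2$, some weight minimizes $\Psi(\theta)-2\Lambda\E\theta$. Almost surely, it has $f\le\Lambda$ where $\theta>0$, and $f\ge\Lambda$ on $E_i\cap\{\theta<1\}$.

The first property gives $\Psi(\theta)\le\Lambda$. By the second, every state in $E_i\cap\{\theta<1\}$ passes one of the tests $(q_\tau,\overline{g_{is}})$; the first condition in \eqref{pass} holds because $\lambda>e_{is}$. Since these types are absent, $\E(1_{E_i}-\theta)\le\Lambda\delta$.

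The weights with this last property form a convex set. The function $\Psi$ is continuous, convex in $\theta$, and linear in $(q_\tau)$, which ranges over a compact convex set. The minimax theorem \cite{sion} gives $\inf_\theta\max_{(q_\tau)}\Psi\le\Lambda$ over these weights. This proves the claim. From now on, $g_{is}$ and $\mu_{is}$ refer to $\theta_i$.

\emph{Step 3: The spectrum of the decoder.}
Consider the random function $\xi(y)=p(W_{\cdot j}\mid\bar y_j=y,\bH)$ on $\A$, set to zero at impossible $y$. Expand it as $\xi=\sum_r\hat\xi(r)\psi_r$, where $\psi_r$ is the character on all cells. Define the complex measure
\[
\sigma(r)=\E\Big[\hat\xi(r)\psi_r(\bar y_j)\prod_i\theta_i(a_i)\Big].
\]
Its total mass is
\[
\sigma_0=\E\Big[\xi(\bar y_j)\prod_i\theta_i\Big]\ge2^{-O(\nu)}(\eta-K\Lambda\delta)\ge2^{-O(\nu)}.
\]

Fix $s$, and let $\sigma_s(\rho)$ be the marginal of $\sigma$ on the coordinates in $\Omega_s$. The functions $g_{is}$ and $\mu_{is}$ depend on $r$ only through these coordinates. On $\prod_iE_i^0$, the entries of $\bar y_j$ outside $\Omega_s$ are the function of $(U_i^{\Omega_s})_i$ given by \eqref{digit}. Let $\xi_s$ be $\xi$ with those entries set to the value of this function. Conditioning on all $(U_i^{\Omega_s},W_{ij})$ and using the independence of the states gives
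\[
\sigma_s(\rho)=\E\Big[\hat\xi_s(\rho)\prod_ig_{is}(\rho)\Big].
\]
The product vanishes outside the event $\mathcal F$ that $p(W_{ij}\mid U_i^{\Omega_s})\le2^{-e_{is}}$ for all $i$. By Cauchy--Schwarz and independence,
\[
|\sigma_s(\rho)|^2\le\E\big[1_{\mathcal F}|\hat\xi_s(\rho)|^2\big]\prod_i\mu_{is}(\rho).
\]
By Parseval's identity and $0\le\xi\le1$, the sum $\sum_\rho|\hat\xi_s(\rho)|^2$ is at most the average value of $\xi_s$. Given $(U_i^{\Omega_s})_i$, these averages sum to at most $1$ over the values of $W_{\cdot j}$. Each value in $\mathcal F$ has conditional probability at most $2^{-\sum_ie_{is}}$. Therefore
\begin{equation}\label{parseval}
\sum_{\rho:\,\sigma_s(\rho)\ne0}\frac{|\sigma_s(\rho)|^2}{\prod_i\mu_{is}(\rho)}\le2^{-\sum_ie_{is}}.
\end{equation}

\emph{Step 4: A common plan.}
Draw $r$ cell by cell in the order of $w$, choosing $r_u$ with probability proportional to the modulus of the marginal $\sigma(r_{\le u})$. Call its law $\tilde q$. By the triangle inequality, each normalizing sum is at least $|\sigma(r_{<u})|$. Hence $\tilde q(r_{\Omega_s})\le|\sigma_s(r_{\Omega_s})|/\sigma_0$, and \eqref{parseval} gives
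\[
\E_{r\sim\tilde q}\frac{\tilde q(r_{\Omega_s})}{\prod_i\mu_{is}(r)}\le\sigma_0^{-2}\,2^{-\sum_ie_{is}}.
\]
Put
\[
\iota_u=-\log\tilde q(r_u\mid r_{<u}),\qquad
\gamma(u)=\min\{b,\lfloor\iota_u\rfloor\},\qquad
k_{is}=\lceil-\log\mu_{is}(r)\rceil .
\]
Since $\Pr[\iota_u>b+x]\le2^{-x}$, the nonnegative sum $\sum_u(\iota_u-\gamma(u))$ has mean $O(nL)$. By Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{preplan}
\sum_i(k_{is}+e_{is})\lesssim\gamma(\Omega_s)\qquad\text{for all }s.
\end{equation}
On this event, $(\gamma,(k_{is}))$ ranges over a small family. So it is constant, and satisfies \eqref{preplan}, on a set $\mathcal R$ with $\tilde q(\mathcal R)\ge2^{-O(\nu)}$. Fix these values.

Define $q$ by choosing conditional distributions with
\[
\min\{\tilde q(r_u\mid r_{<u}),2^{-\gamma(u)}\}\le q(r_u\mid r_{<u})\le2^{-\gamma(u)},
\]
taking them uniform after histories that $\tilde q$ excludes. This is possible because $\gamma(u)\le b$. Then $q\in\mathcal Q(w,\gamma)$ and $q\ge\tilde q$ on $\mathcal R$. Thus $\E_{r\sim q}\mu_{is}(r)\ge2^{-k_{is}-O(\nu)}$.

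Let $\lambda_{is}=k_{is}+e_{is}+\lceil C_1\nu\rceil$ for a large constant $C_1$. By \eqref{preplan}, these costs are at most $2nL^3$. By \eqref{trim}, none of the types $(i,j,w,s,\gamma,\lambda_{is})$ is absent. So for each of them, some state in $E_i$ passes a listed test.

No constant so far depends on $C_0$. For large $C_0$, \eqref{preplan} shows that $(\gamma,(\lambda_{is}))$ is a plan. It lies in every $\mathcal H_{is}$, which is the required contradiction.
\end{IEEEproof}

We now fix this $\delta$. The listed tests then form a small family.

\subsection{Analysis at a Transmitter}
Fix a transmitter and drop its index. Let $F\subseteq G$ be boxes. A listed test is \emph{suitable} for $(F,G)$ if its box contains $G$, and its ranking has a sublevel set $F'\supseteq F$ with $|F'\setminus F|\le nL^2$. A \emph{segment} consists of the lowest cells of $G\setminus F$ in one slot, up to some height.

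\begin{lemma}\label{l3}
Almost always, if $a\in E^0$, the following holds for all boxes $F\subseteq G$. Independently for each receiver, draw either nothing or a suitable test for that receiver which $a$ passes. Let $\Gamma$ and $\lambda$ be the sums of the profiles and of the costs drawn. Suppose that a function $\varepsilon\ge0$ on cells satisfies
\begin{equation}\label{cover}
\E\Gamma(I)+\varepsilon(I)\ge10|I|\qquad\text{for every segment }I.
\end{equation}
Then
\[
-\log p(U^F\mid U^G)\lesssim22\,\E\lambda+4\varepsilon(G).
\]
\end{lemma}
\begin{IEEEproof}
In the first three steps we fix $F$, $G$, a set $J$ of receivers, and suitable tests $(q_j,\beta_j)_{j\in J}$ with profiles $\gamma_j$. These choices form a small family.

\emph{Step 1: Using the randomness of the gains.}
For $z\in\A$ supported in $G$, put
\[
\Phi_j(z)=\E\big|\E[\psi_r(z)\mid r_F]\big|^2,\qquad r\sim q_j .
\]
This is nonnegative and does not depend on $z_F$. Let $F\subseteq D\subseteq G$ be a box. The average of $\Phi_j$ over all $z$ supported in $D\setminus F$ is the probability that two samples from $q_j$, conditionally independent given their common value of $r_F$, agree on $D\setminus F$. The cells outside $F'$ come after those of $F'$. So this probability is at most
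\begin{equation}\label{avg}
2^{-\gamma_j(D\setminus F')}\le2^{-\gamma_j(D\setminus F)+nL^2}.
\end{equation}

Consider states $a,a'\in E^0$ with the same $U^G$. Let $D=D(a,a')$ be the smallest box containing $F$ outside which $x$ and $x'$ agree. Let $f_t\le d_t$ be the heights of $F$ and $D$, and put
\[
\Delta_t=\lfloor x(t)/B^{f_t}\rfloor-\lfloor x'(t)/B^{f_t}\rfloor .
\]
If $d_t=f_t$, then $\Delta_t=0$. Otherwise the highest differing digits have equal parity, so
\[
B^{d_t-f_t-1}\le|\Delta_t|<B^{d_t-f_t}.
\]
For given $D$ there are at most $2^{n+|D\setminus F|}$ such vectors $\Delta$. By \eqref{digit}, $v_j-v'_j$ vanishes outside $D$. On $D\setminus F$ it equals the digits of $\lfloor h_j(t)\Delta_t\rfloor\bmod B^{d_t-f_t}$, plus a vector of zeros and ones.

Fix $\Delta$ and a slot with $d_t>f_t$. Each value of this residue confines $h_j(t)$ to intervals of length $1/|\Delta_t|$ that repeat with period greater than $1$. By the density assumption, its probability is $O(1/|\Delta_t|)$, which is $O(B)$ times the uniform probability. The loss over all slots is $2^{O(\nu)}$.

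Now sum $\prod_{j\in J}\Phi_j$ over all $\Delta$ and all the zero-one vectors. The gains are independent, so \eqref{avg} bounds the mean of this sum by $2^{|D\setminus F|-\Gamma(D\setminus F)+O(\nu)}$. By Markov's inequality and a union bound, $\bh$ almost always satisfies
\begin{equation}\label{generic}
\Phi(a,a'):=\prod_{j\in J}\Phi_j(v_j-v'_j)\le2^{|D\setminus F|-\Gamma(D\setminus F)+O(\nu)}
\end{equation}
for all choices of boxes and tests and all such pairs of states. We consider only these $\bh$.

Call $a,a'$ \emph{adjacent} if $\Phi(a,a')\ge2^{-4\lambda-2}$. By \eqref{generic}, there is a constant $C_2$ such that every adjacent pair satisfies
\begin{equation}\label{light}
\Gamma(D\setminus F)\le|D\setminus F|+4\lambda+C_2\nu .
\end{equation}
Call any box $F\subseteq D\subseteq G$ that satisfies \eqref{light} \emph{light}.

\emph{Step 2: Independent sets are small.}
Take $N$ pairwise nonadjacent states in $E^0$ that pass the tests and share $U^G$ and $(W_j)_{j\in J}$. They use the same functions $\beta_j$ in \eqref{pass}.

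Draw $r_j\sim q_j$ independently and condition on their restrictions to $F$. Each state defines a unit vector $\prod_j\psi_{r_j}(v_j)$ in the conditional $L^2$ space, with each character taken on the box of its test. Let $M$ be the Gram matrix of these vectors. Then $\E|M_{aa'}|^2=\Phi(a,a')$.

The vector $\prod_j\overline{\beta_j}$ has norm at most $1$. By \eqref{pass} and Jensen's inequality, its inner product with each of the $N$ vectors has mean square at least $2^{-2\lambda}$. Hence
\[
N2^{-2\lambda}\le\E\|M\|_{\rm op}\le1+\Big(\sum_{a\ne a'}\Phi(a,a')\Big)^{1/2}\le1+N2^{-2\lambda-1}.
\]
This gives $N\le2^{2\lambda+1}$.

\emph{Step 3: Coloring.}
For a state $a$, put $\imath(\Omega)=-\log p(U^F\mid U^\Omega)$ for $F\subseteq\Omega\subseteq G$. Let $T=\lceil\log L\rceil$, $G_0=F$ and $G_T=G$. For $0<k<T$, let $G_k$ maximize $\imath(\Omega)-2^{-k}|\Omega|$ over the boxes $G_{k-1}\subseteq\Omega\subseteq G$. This chain depends on the state but not on the tests.

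Comparing $G_k$ with $G_{k-1}$ gives $\imath(G_k)-\imath(G_{k-1})\ge2^{-k}|G_k\setminus G_{k-1}|$ for $0<k<T$. Therefore
\begin{equation}\label{chain}
\sum_{k=1}^T2^{1-k}|G_k\setminus F|\le4\,\imath(G)+2nL^2 .
\end{equation}
Comparing $G_k$ with a box $G_k\subseteq\Omega\subseteq G$ gives $p(U^{G_k}\mid U^\Omega)\ge2^{-2^{-k}|\Omega\setminus G_k|}$. So, among states with a given chain and a given $U^\Omega$,
\begin{equation}\label{count}
U^{G_k}\text{ takes at most }2^{2^{-k}|\Omega\setminus G_k|}\text{ values.}
\end{equation}
This also holds for $k=0$, by counting digits.

Fix a chain and a value of $U^G$. We count the values of $U^F$ among the states of $E^0$ that have these data and pass the tests. By \eqref{pass}, $(W_j)_{j\in J}$ takes at most $2^\lambda$ values. Fix one of them, and choose one representative state for each value of $U^F$.

Let $M_k$ be the largest $|D\setminus F|$ over light boxes $D\subseteq G_k$. For $1\le k\le T$, join two values of $U^{G_{k-1}}$ if they belong to adjacent representatives with the same $U^{G_k}$. Joined values share $U^{G_{k-1}\cup D}$ for some light $D\subseteq G_k$. By \eqref{count}, this graph can be colored greedily with $(L+1)^n2^{2^{1-k}M_k}$ colors.

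Two adjacent representatives receive different colors at the first $k$ for which their values of $U^{G_k}$ agree. By Step 2, each sequence of $T$ colors is therefore given to at most $2^{2\lambda+1}$ representatives. The chains form a small family, so the counting principle shows that, almost always, for all suitable tests that $a$ passes,
\begin{equation}\label{fixed}
\imath(G)\lesssim3\lambda+\sum_{k=1}^T2^{1-k}M_k .
\end{equation}

\emph{Step 4: Averaging over the tests.}
Now draw the tests as in the statement, and put $\Gamma'=\Gamma+\varepsilon$. For a nonempty segment $I$, the variable $Y=\Gamma'(I)/|I|$ is a nonnegative constant plus a sum of independent variables in $[0,1]$. By \eqref{cover}, $\E Y\ge10$. Hence
\[
\E(4-Y)^+\le\E e^{3-Y}\le e^{3-10(1-1/e)}<1/16 .
\]
By \eqref{light}, a light box satisfies
\[
|D\setminus F|\lesssim2|D\setminus F|-\Gamma'(D\setminus F)+4\lambda+\varepsilon(G).
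\]
In each slot, $D\setminus F$ is empty or is a segment $I$. Let $I'\subseteq I$ be the longest segment whose number of cells is a power of two. Then $2|I|-\Gamma'(I)\le(4|I'|-\Gamma'(I'))^+$. All segments of this dyadic form inside $G_k$ have total size at most $2|G_k\setminus F|$. Therefore
\[
\E M_k\lesssim\tfrac18|G_k\setminus F|+4\E\lambda+\varepsilon(G).
\]
Averaging \eqref{fixed} and using \eqref{chain} gives $\imath(G)\lesssim\frac12\imath(G)+11\E\lambda+2\varepsilon(G)$, as required.
\end{IEEEproof}

\subsection{Proof of Theorem 1}
We need one more almost-sure fact. Suppose that $a_i$ passes one listed test for each receiver, with total cost $\lambda$, and that all their boxes contain a box $F$. By \eqref{pass}, $W_{i\cdot}$ then takes at most $2^\lambda$ values given $U_i^F$. So, almost always,
\begin{equation}\label{bottom}
-\log p(W_{i\cdot}\mid U_i^F)\lesssim\lambda .
\end{equation}
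Since $\Pr[\mathcal G]\ge2^{-O(\nu)}$, we can fix states in $\mathcal G$ for which Lemma~\ref{l2}, Lemma~\ref{l3} and \eqref{bottom} all hold.

\emph{Step 1: Choosing the ranking.}
For a ranking $w$, let $w_\zeta=\lfloor Lw+\zeta\rfloor/L$, with $\zeta$ uniform on $[0,1)$. This is a discrete ranking whose distribution depends continuously on $w$. So
\[
\bar\Gamma_w=\E_\zeta\sum_j\bar\gamma_{jw_\zeta}
\]
is continuous in $w$, with values in $[0,Kb]$.

The Euclidean projection of a finite sequence onto the nondecreasing sequences is continuous. Its partial sums form the greatest convex minorant of the original partial sums, and its values stay within the original range \cite{barlow}. Apply this projection to $\bar\Gamma_w/b$ in each slot. The resulting map sends the compact convex set of rankings to itself, so it has a fixed point $w$ by Brouwer's theorem.

The minorant touches the partial sums at both ends and wherever its slope changes. Hence, for every $s$ and every set $I$ consisting of the lowest cells of $\{w>s\}$ in one slot,
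\begin{equation}\label{iso}
\bar\Gamma_w(\{w\le s\})=b\sum_{u:\,w(u)\le s}w(u),\qquad \bar\Gamma_w(I)\ge s|I| .
\end{equation}

\emph{Step 2: Choosing the layers.}
Let $k^*\ge0$ be least with $10\cdot2^{k^*}+1\ge K$, and put $s_{k^*}=K$. For $0\le k<k^*$, choose $s_k\in\mathcal S\cap[10\cdot2^k,\,10\cdot2^k+1)$ with
\[
|\{s_k<w<s_k+1/L\}|\le nL^2 .
\]
This is possible because the $L$ candidates give disjoint sets of total size at most $nL^3$. Put $F_k=\{w\le s_k\}$. For every $\zeta$, the box $\{w_\zeta\le s_k\}$ contains $F_k$ and exceeds it in size by at most $nL^2$.

Fix $i$ and $1\le k\le k^*$. Select each receiver $j$ independently with probability $2^{1-k}$. For each selected receiver, draw an independent $\zeta$, and then draw a test from the distribution that Lemma~\ref{l2} provides for $(i,j,w_\zeta,s_k)$.

These tests are suitable for $(F_{k-1},F_k)$. Their mean total profile is within $O(\nu)$ of $2^{1-k}\bar\Gamma_w$ in $\ell_1$ norm. Since $2^{1-k}s_{k-1}\ge10$, \eqref{iso} gives \eqref{cover} with a function $\varepsilon$ of total mass $O(\nu)$. Apply Lemma~\ref{l3}, sum over $i$, and use \eqref{budget} and \eqref{iso}:
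\begin{equation}\label{layer}
\sum_i-\log p(U_i^{F_{k-1}}\mid U_i^{F_k})\lesssim22\cdot2^{1-k}\,b\sum_{u\in F_k}w(u).
\end{equation}
For $k=0$, select every receiver and use \eqref{bottom} instead:
\begin{equation}\label{last}
\sum_i-\log p(W_{i\cdot}\mid U_i^{F_0})\lesssim b\sum_{u\in F_0}w(u)\le11\,nL^3 .
\end{equation}

\emph{Step 3: Summing.}
Let $k_0\ge1$ be the first index for which a cell $u$ appears in \eqref{layer}. Then
\[
w(u)\sum_{k\ge k_0}2^{1-k}\le(10\cdot2^{k_0}+1)\,2^{2-k_0}\le42 .
\]
The box $F_{k^*}$ contains all cells, so $U_i^{F_{k^*}}=\bh_i$. Also
\[
n\sum_jR_{ij}=-\log p(W_{i\cdot}\mid\bh_i)\le-\log p(W_{i\cdot},U_i^{F_0}\mid\bh_i).
\]
Adding \eqref{layer} over $k$, and then \eqref{last}, gives
\[
n\sum_{i,j}R_{ij}\lesssim(22\cdot42+11)\,nL^3=935\,nL^3 .
\]
Divide by $\frac n2\log P$ and let $P\to\infty$. The $O(\nu)$ term, which carries all the dependence on $K$, disappears. This proves the theorem for local knowledge.

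\emph{Step 4: General knowledge graphs.}
Let $\mathcal T$ be a color class. Given $\bH$, the inputs outside $\mathcal T$ are independent of the messages and inputs in $\mathcal T$. So the receivers can simulate those inputs themselves, and we may silence their transmitters without increasing the error probability for $\mathcal T$.

By Markov's inequality, we can fix the vectors $\bh_k$ with $k\notin\mathcal T$ so that the error probability and all powers grow by a factor of at most $K+2$. No transmitter in $\mathcal T$ knows the gains of another, so the resulting code uses local knowledge. Each color class therefore contributes at most $1000$ degrees of freedom. This completes the proof of Theorem~\ref{t1}.

\subsection{Proof of Corollary 1}
For clusters, $\chi=c$ and $K/(K+c-1)>1/2$. The first claim thus follows from Theorems~\ref{t1} and~\ref{t2}. If $|\mathcal N_i|\le c$ for all $i$, every subgraph on $k$ vertices has at most $(c-1)k$ edges, and so has a vertex of degree at most $2c-2$. Greedy coloring gives $\chi\le2c-1$.

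\section{Converse for Colluding Receivers}\label{coll}
We now prove the upper bound of Theorem~\ref{t3}. Take codes as in Definition~\ref{static}, with $\epsilon\to0$ and $P\to\infty$, and put $N=\frac n2\log P$.

Information quantities are evaluated at fixed values of the gains and of the random coefficients introduced below. We write $o(N)$ for a function of these values whose ratio to $N$ tends to zero in probability. This covers terms $O(n)$ whose constants depend on those values. It is also preserved under a fixed absolutely continuous change of measure.

Let $\mathbf S$ be an independent Gaussian sequence of power $P$, and let the $\mathbf z'_k$ be new independent standard Gaussian noises. Define
\[
O_k(\alpha)=\bX_k+\alpha\mathbf S+\mathbf z'_k .
\]

\begin{lemma}\label{l4}
Let $T$ be the complement of one cluster. Let $(\alpha_k)_{k\in T}$ have a fixed conditional density given $(\bh_k)_{k\in T}$, and put $O=(O_k(\alpha_k))_{k\in T}$. Then $I(W_T;O)=o(N)$.
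\end{lemma}
\begin{IEEEproof}
By the chain rule, it suffices to show that $I(W_j;O,W_{T\setminus j})=o(N)$ for each $j\in T$. This quantity depends only on $(\bh_k,\alpha_k)_{k\in T}$. It is therefore enough to prove it for one choice of $\alpha$ with an almost everywhere positive conditional density.

Fix $i\notin T$, and let $\bh_k^-\in\mathbb R^{K-1}$ be $\bh_k$ with its $j$-th entry deleted. Define $\alpha$ by
\[
\bh_i^-=\sum_{k\ne i}\alpha_k\bh_k^- .
\]
Given all the other vectors, $\alpha$ is almost surely an invertible linear image of $\bh_i^-$. So it has the required density.

Project $\{\by_k\}_{k\ne j}$ orthogonally to the vectors $\bh_k^-$ with $k\notin T$, and call the result $\by'$. It is a noisy linear image of $\bX_T$ whose kernel is spanned by $\alpha_T$. Hence $\by'$ determines the component of $O$ orthogonal to $\alpha_T$ up to noise whose power does not depend on $P$. The remaining component has power $O(P)$. In terms of differential entropy,
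\[
I(W_j;O\mid\by',W_{T\setminus j})\le h(O\mid\by')-h(O\mid\bX_T)\le(N+O(n))-(N-O(n))=o(N).
\]
Finally, $I(W_j;\by',W_{T\setminus j})=o(N)$ by \eqref{colsec} and Fano's inequality, because the coalition decodes all the other messages.
\end{IEEEproof}

Number the clusters $1,\dots,m$, where $m=K/c$, and let $D_g$ be the sum of the $d_j$ in cluster $g$. Choose a transmitter $i_g$ in each cluster and independent standard Gaussians $\rho_g$. Put $O_g^*=O_{i_g}(\rho_g)$. Conditioning on the inputs gives
\begin{equation}\label{probe}
\sum_{g=1}^mI(\mathbf S;O_g^*\mid O_{<g}^*)=I(\mathbf S;O_1^*,\dots,O_m^*)\le N+o(N).
\end{equation}

Fix $g$ and write $i=i_g$. Let $T^+$ be the set of users in the clusters after $g$. For $j\in T^+$, put $O'_j=O_j(-\rho_gh_{ij}/h_{jj})$. Then
\[
h_{jj}O'_j+h_{ij}O_g^*=h_{jj}\bX_j+h_{ij}\bX_i+\text{noise}.
\]
Up to a change of noise, which costs $O(n)$ bits, this is $\by_j$ with independent interference removed. Fano's inequality gives $H(W_{T^+}\mid O',O_g^*)=o(N)$.

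On the other hand, $\bh_i$ is independent of the gains leaving the other clusters. So the coefficients of $\mathbf S$ in $(O',O_{<g}^*)$ have a joint density given those gains. Extend them by independent Gaussians to all users outside cluster $g$. Lemma~\ref{l4} then gives $I(W_{T^+};O',O_{<g}^*)=o(N)$. Combining the two estimates,
\[
N\sum_{g'>g}D_{g'}\le I(W_{T^+};O_g^*\mid O',O_{<g}^*)+o(N)\le I(\mathbf S;O_g^*\mid O_{<g}^*)+o(N).
\]
The second inequality holds because $O_g^*$ is independent of $(W_{T^+},O',O_{<g}^*)$ given $\mathbf S$.

Summing over $g$ and using \eqref{probe} yields $\sum_g(g-1)D_g\le1$. Numbering the clusters in reverse yields $\sum_g(m-g)D_g\le1$. Adding the two gives
\[
\sum_gD_g\le\frac2{m-1}=\frac{2c}{K-c},
\]
which completes the proof of Theorem~\ref{t3}.

\section{Conclusion}\label{end}
Under independent fast fading, exact knowledge of a transmitter's own outgoing gains yields only a bounded number of degrees of freedom, whatever the code and the number of users. Sharing gains within clusters of size $c\ge2$ yields $\Theta(c)$ secure degrees of freedom against non-colluding receivers. With static gains, colluding receivers and clusters of bounded size, the secure degrees of freedom are $\Theta(1/K)$.

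The constant in Theorem~\ref{t1} is far above the values $6/5$ and $2$ obtained in \cite{lth}, and we have not determined the optimal one. Its proof also uses the independence of the gains over time, so it does not settle whether a bound independent of $K$ holds for static gains without collusion.

\end{document}
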